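# Structural breaks that empirical eigenvalues cannot detect in linear panel data models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Horváth and Rice proposed the largest eigenvalue of the sequential covariance matrix, centered at the full sample mean, as a single diagnostic for breaks in the mean and in the loadings of a panel. We bound the power of every test that is a function of the $K$ largest eigenvalue processes. Our setting is a one-factor panel with independent Gaussian errors, fixed $K$, and $2K\le N=O(T^\kappa)$, $\kappa<2/5$. In the main results the break is parallel to the loadings, on whose support the errors have equal variances. A mean break of any fixed standardized size, at a suitably randomized date near mid-sample, yields eigenvalue processes that merge in total variation with those of a stable panel. At every other break fraction, we construct a simultaneous break in the mean and loadings against which no such test is consistent. When the factor is known to be Gaussian white noise, we obtain the exact power envelope for mean breaks. The detection rate is then $T^{-1/4}$ away from mid-sample and $T^{-1/8}$ at mid-sample. We also give a counterexample to the mean break consistency theorem in the arXiv version of Horváth and Rice.

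*Keywords:* panel data, change point detection, empirical eigenvalues, lower bounds, total variation.

## 1. Introduction

This paper asks how much the eigenvalues of a sequential covariance matrix reveal about a break in the mean of a panel. Mean breaks can be tested for and dated directly, as in Bai (2010) and Horváth and Hušková (2012). Since a shock may alter the mean, the covariance, or both, Horváth and Rice (2015) suggested following one process that reacts to each: the largest eigenvalue computed from a growing part of the sample. They derived its null limit and stated that their test detects mean breaks of size just above $T^{-1/2}$ when the loadings have bounded norm.

Eigenvalue processes have since been studied by Horváth and Rice (2019), and by Dörnemann and Paul (2024) when the dimension $N$ is proportional to the sample size $T$. Barigozzi and Trapani (2020) use eigenvalues to monitor factor models. With regard to mean breaks, the closest earlier results concern the scalar CUSUM of squares test. Ploberger and Krämer (1990) showed that it has trivial power against coefficient changes of order $T^{-1/2}$, and Deng and Perron (2008) studied it under fixed changes. The observation that a shift enters such statistics quadratically belongs to this literature.

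These papers analyze particular statistics. They leave open whether a better functional, perhaps of several eigenvalues and of their individual increments, could recover the missing power. We show that in general it cannot. In panels with Gaussian errors and $2K\le N=O(T^\kappa)$, $\kappa<2/5$, we exhibit arbitrarily large mean breaks against which the worst-case asymptotic power of every such functional is at most its level. For Gaussian white noise panels with a break along the loadings, we find the best attainable power exactly. We know of no earlier lower bound for mean breaks that covers all functionals of these processes.

The starting point is that a covariance matrix ignores the signs of the centered observations. The difficulty is that these observations sum to zero exactly. In one dimension this constraint determines the signs, so that nothing is lost. Most of the work lies in showing that the leading eigenvalues of a panel retain only a single Gaussian likelihood factor from the constraint.

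Section 2 gives the model and the undetectable breaks. Section 3 treats Gaussian panels and the statistic of Horváth and Rice. Section 4 states the reduction on which the lower bounds rest, and Section 5 contains the proofs. Numbered statements of Horváth and Rice always refer to their 2015 arXiv paper.

## 2. Models, assumptions, and undetectable breaks

We observe the vectors

$$X_t=\delta I\{t>k\}+(\gamma+\psi I\{t>k\})\eta_t+e_t\in\mathbb R^N,\qquad 1\le t\le T. \tag{2.1}$$

The initial mean is omitted because centering removes it. The panel is *stable* if $\delta=\psi=0$. With $Y_t=X_t-\bar X_T$, put

$$A_t=\sum_{s\le t}Y_sY_s^\top,\qquad \mathcal E=\big(\lambda_j(A_t):1\le j\le K,\ 1\le t\le T\big), \tag{2.2}$$

where $\lambda_j$ is the $j$th largest eigenvalue. Observing $\mathcal E$ is the same as observing the processes $\hat\lambda_j(u)=\lambda_j(A_{\lfloor Tu\rfloor})/\lfloor Tu\rfloor$, $j\le K$, of Horváth and Rice.

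An *eigenvalue test* is any measurable, possibly randomized, test based on $\mathcal E$. It has *asymptotic level* $\alpha\in(0,1)$ under a sequence of stable panels if the limit superior of its rejection probability is at most $\alpha$. For measures, $\|P-P'\|=\sup_B|P(B)-P'(B)|$. We write $\phi_b$ for the $N(0,b)$ density and $\Phi$ for the standard normal distribution function.

**Assumption 2.1.** $K$ is fixed and $2K\le N=O(T^\kappa)$ for some $\kappa<2/5$.

**Assumption 2.2.** The errors $e_{i,t}\sim N(0,\sigma_i^2)$ are independent of each other and of the factor. For a fixed $J\ge0$, the numbers $\sigma_1>\dots>\sigma_J>1$ are fixed and $\sigma_i=1$ for $i>J$. The unit vector $\mathfrak e$ vanishes in its first $J$ coordinates.

**Assumption 2.3.** The $\eta_t$ are independent standard normal, $\psi=0$, $\gamma=(\lambda-1)^{1/2}\mathfrak e$ and $\delta=\Delta\lambda^{1/2}\mathfrak e$. Here $\sigma_1^2+c\le\lambda\le CN$ for some constants $c,C>0$.

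Thus $\Delta$ is the jump measured in standard deviations of the first principal component. Both weak and pervasive factors are allowed. The reader may take $J=0$. The choice $J=K-1$, with $\gamma$ having bounded entries, makes the stable panels of this section satisfy Assumptions 2.1–2.3 of Horváth and Rice, including all $K$ eigenvalue gaps. Our growth condition is weaker than $N=o(T^{1/6})$, which their Corollary 3.1 requires.

Below, $s_t$ are fair random signs and $\zeta,g$ are standard normal, all independent of everything else. Random break dates are truncated to $\{1,\dots,T-1\}$.

**Theorem 2.1.** *Suppose that Assumptions 2.1–2.3 hold with any fixed $\Delta>0$. Let $P_k$ be the law of $\mathcal E$ under (2.1), and let $P_0$ be its law for the stable panel*

$$X_t=\big((\lambda-1)^{1/2}\eta_t+\tfrac12\Delta\lambda^{1/2}s_t\big)\mathfrak e+e_t .$$

*(i) If $k=\lfloor T/2+T^{1/2}\zeta/\Delta\rfloor$, then $\|E_\zeta P_k-P_0\|\to0$. Hence, for every eigenvalue test of asymptotic level $\alpha$ under $P_0$, there are nonrandom dates with $k/T\to1/2$ along which the limit superior of the power is at most $\alpha$.*

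*(ii) If $k=T/2+O(1)$, the limit superior of the power of every such test is at most*

$$2\Phi\Big(b^{-1/2}\Phi^{-1}\big(\tfrac{1+\alpha}2\big)\Big)-1<1,\qquad b=e^{-\Delta^2/8}E\big[g^2\operatorname{sech}(\Delta g/2)\big].$$

The bound in (ii) is at most $\alpha b^{-1/2}$. Also $b\ge e^{-\Delta^2/8}(1+\Delta^2/4)^{-3/2}$, because $\cosh x\le e^{x^2/2}$. So a mid-sample jump of two standard deviations is detected by a 5% eigenvalue test with limiting probability below $0.11$.

At other dates, a break in the loadings can conceal the break in the mean.

**Theorem 2.2.** *Suppose that Assumptions 2.1 and 2.2 hold. Fix $\theta\in(0,1)\setminus\{1/2\}$, $p\in(0,1]$, and $\Delta>0$ with $1+(1-2\theta)^2\Delta^2>\sigma_1^2$. In (2.1) take*

$$\gamma=\theta\Delta\mathfrak e,\qquad \delta=-\psi=\Delta\mathfrak e .$$

*Let $\eta_t\in\{-1,1\}$ be the stationary Markov chain that is redrawn uniformly with probability $p$ and otherwise changes sign. Let $P_k$ be the law of $\mathcal E$. Let $P_0$ be its law for the stable panel $X_t=s_ta(\eta_t)\mathfrak e+e_t$, where $a(1)=|1-2\theta|\Delta$ and $a(-1)=\Delta$.*

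*(i) If $k=\lfloor\theta T+T^{1/2}\zeta/\Delta\rfloor$, then $\limsup\|E_\zeta P_k-P_0\|\le\Delta p^{1/2}$.*

*(ii) If $k=\theta T+O(1)$, then $P_k$ and $P_0$ are mutually contiguous. In particular, no eigenvalue test of asymptotic level $\alpha$ under $P_0$ has power tending to one.*

Both factors in Theorem 2.2 are Bernoulli shifts with geometrically decaying dependence, and they are serially independent when $p=1$. For any admissible $\theta$ and $\Delta$, the bound in (i) can be made as small as we wish by the choice of $p$.

**Remark 2.1.** Some lower bound on $N$ is necessary. If $N=K=1$, then $\mathcal E$ gives every $|Y_t|$. Almost surely, the only signs with $\sum_t\pm|Y_t|=0$ are the true ones and their negatives. The centered data are then known up to one sign, and both theorems fail. For $K=1$ the condition $N\ge2K$ is therefore sharp.

## 3. Changepoint detection in Gaussian panels

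### 3.1. The power envelope

The stable panel in Theorem 2.1 has a non-Gaussian factor. A test that need only be valid for Gaussian panels can do better, and we now determine by how much. Suppose that $\theta=k/T$ stays in a compact subset of $(0,1)$, and put

$$I_T=T\left\{\frac{\theta(1-\theta)(1-2\theta)^2\Delta^4}{2}+\frac{\Delta^8}{1536}\right\}.$$

**Theorem 3.1.** *Suppose that Assumptions 2.1–2.3 hold and $I_T\to I\in[0,\infty)$. Consider eigenvalue tests of asymptotic level $\alpha$ under every sequence of stable panels that satisfies these assumptions. The limit superior of their power is at most*

$$\Phi\big(I^{1/2}-\Phi^{-1}(1-\alpha)\big).$$

*The bound is attained by a test that uses only $\hat\lambda_1(\cdot)$, $k$ and $\Delta$.*

The critical size of $\Delta$ is $T^{-1/4}$ for fixed $\theta\ne1/2$, and $T^{-1/8}$ when $|\theta-1/2|=O(T^{-1/4})$. In contrast, the ordinary CUSUM test for $\mathfrak e^\top X_t$ is consistent once $T^{1/2}\Delta\to\infty$. The exponent $1/8$ has the same origin as in normal mixtures with unknown variance; see Chen and Chen (2003).

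The barrier $T^{-1/4}$ does not depend on the direction of the break.

**Theorem 3.2.** *Suppose that Assumption 2.1 holds and that the $X_t\sim N(\delta I\{t>k\},\Sigma)$ are independent, with the eigenvalues of $\Sigma$ in $[c,CN]$. If $T^{1/2}\delta^\top\Sigma^{-1}\delta\to0$, then the total variation distance between the laws of $\mathcal E$ with and without the break tends to zero.*

### 3.2. The statistic of Horváth and Rice

Their test rejects for large values of $\sup_u|\hat B(u)|$, where

$$\hat B(u)=T^{1/2}u\big(\hat\lambda_1(u)-\hat\lambda_1(1)\big)/\hat v$$

for $u\ge1/T$, and $\hat B(u)=0$ otherwise. Here $\hat v^2$ is a kernel estimator, with bandwidth $h$, of the long run variance of the squared leading principal component scores. These scores are demeaned separately on each side of the least squares break date. Since $\hat v$ is not a function of $\mathcal E$, this test needs its own argument.

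**Proposition 3.1.** *Suppose that Assumptions 2.1–2.3 hold with $N,\lambda,\mathfrak e$ and $\Delta>0$ fixed. Let $k=T/2+O(1)$, $h\to\infty$ and $h=o(T^{1/2})$. Then $\hat B$ converges weakly in $\mathcal D[0,1]$ to*

$$W^0+2^{-1/2}\Delta W^{00},$$

*where $W^0$ is a Brownian bridge and $W^{00}$ is an independent Brownian bridge conditioned to vanish at $1/2$.*

This example satisfies the hypotheses of Theorem 3.2 of Horváth and Rice, which asserts that $\sup|\hat B|\to\infty$ in probability. That theorem is therefore false as stated. Its proof compares limits proportional to $\theta(1-\theta)^2$ and $\theta(1-\theta)$. The definition of $\hat\lambda_1$ requires the first to be divided by $\theta$, and the two then agree at $\theta=1/2$.

The limiting power in Proposition 3.1 does tend to one as $\Delta\to\infty$, which may explain the power seen in their mid-sample simulations. In our example the cause is that $\hat v^2\to2\lambda^2$, whereas the squared scores entering $A_t$ have limiting variance $(2+\Delta^2)\lambda^2$.

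## 4. Reduction to a scalar experiment

After conditioning, rotating and subtracting a constant, each model above takes the form

$$X_t=\Gamma\begin{pmatrix}\mu_t+g_t\\ z_t\end{pmatrix},\qquad (g_t,z_t)\ \text{independent } N(0,I_N), \tag{4.1}$$

with nonrandom scalars $\mu_t$. Let $P_\mu$ be the law of $\mathcal E$. Let $Q_\mu$ be the law of $r=(|\mu_t+g_t|)_{t\le T}$, which depends only on the $|\mu_t|$. Define

$$\nu=\frac1{\sqrt T}\sum_t\mu_t,\qquad V=\frac1{\sqrt T}\sum_tr_t\tanh(\mu_tr_t),\qquad b=\frac1T\sum_tE\big[r_t^2\operatorname{sech}^2(\mu_tr_t)\big],$$

and

$$L_\mu(r)=\phi_b(V)/\phi_1(\nu).$$

Given $r_t$, the sign of $\mu_t+g_t$ has mean $\tanh(\mu_tr_t)$. Under $Q_\mu$ we therefore have

$$E[r_t\tanh(\mu_tr_t)]=\mu_t,\qquad \operatorname{var}V=1-b. \tag{4.2}$$

Let $\mathcal K$ be the Markov kernel that, given $r$, draws independent standard normal vectors $z_t$ and returns the array (2.2) for $Y_t=\Gamma(r_t,z_t^\top)^\top$, without centering.

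**Theorem 4.1.** *Suppose that Assumption 2.1 holds, that the singular values of $\Gamma$ lie in $[c,CN^{1/2}]$, and that $\max_t|\mu_t|\le M$ and $|\nu|\le M$ for a constant $M$. Assume also one of the following.*

*(A) $N\max_t\mu_t^4\to0$.*

*(B) $\Gamma=\operatorname{diag}(\lambda^{1/2},\sigma_1,\dots,\sigma_J,1,\dots,1)$ with the $\sigma_i$ of Assumption 2.2, $\lambda\ge1$, and $\lambda(1+\mu_t^2)\ge\sigma_1^2+c$ for all $t$.*

*Then $\|P_\mu-\mathcal K(L_\mu Q_\mu)\|\to0$.*

The theorem applies to all parameter sequences, so under (B) the convergence is uniform for given constants. Note that $b$ is bounded away from zero. Hence $L_\mu$ is a bounded Lipschitz function of $V$.

## 5. Technical Results

### 5.1. Proof of Theorem 4.1

The constants $c,C$ may change from line to line and depend only on the constants in the assumptions. We write $n=N-1$, and "whp" for "with probability tending to one". For arbitrary vectors, $\mathcal E(Y_1,\dots,Y_T)$ is the array (2.2) without further centering. It is unchanged if any $Y_t$ changes sign.

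The first two lemmas allow us to relax the constraint $\sum Y_t=0$ by a polynomially small amount.

**Lemma 5.1.** *Let $W$ be Wishart with $T-4$ degrees of freedom and scale $\Gamma\Gamma^\top$. Let $D$ be a nonrandom symmetric matrix with $\|D\|\le T^3$, and let $x$ be a unit vector. Whp, uniformly in $D$ and $x$, the eigenvalues of $W+D$ are at least $T^{-20}$ apart and every unit eigenvector $v$ satisfies $|v^\top x|\ge T^{-20}$.*

*Proof.* We use Theorem 1.1 of Basu and Lerario (2021) in the following form. Let $\mathcal V\subset\mathbb R^d$ be the zero set of a nonzero polynomial of degree at most $d'$, and let $\epsilon\le\sigma/((4d'+1)d)$. Then the points within $\epsilon$ of $\mathcal V$ fill at most a fraction $16e\,dd'\epsilon/\sigma$ of any ball of radius $\sigma$.

Give the symmetric matrices the Frobenius norm, and let $\mathcal V$ be the zero set of $A\mapsto\det(x,Ax,\dots,A^{N-1}x)$. It consists of the matrices with a repeated eigenvalue or an eigenvector orthogonal to $x$. Here $d,d'\le T$ for large $T$. A matrix of norm at most $2T^3$ that violates the conclusion is within $T^{-16}$ of $\mathcal V$: either move one eigenvalue, or conjugate by a rotation in the plane of $v$ and $x$.

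Whp $2I\le W\le T^3I$. On the ball of radius $T^{-2}$ about such a point, the gradient of the Wishart log density has norm at most $CTN^{1/2}$. The density at the center is thus at most twice its average over the ball. Fubini's theorem and the volume bound show that the conclusion fails with probability at most $CT^{-12}+o(1)$. ∎

**Lemma 5.2.** *There is a constant $C_0$ such that, uniformly over nonrandom $\xi\in\mathbb R^N$ with $\|\xi\|\le T^{-C_0}$, the laws of $\mathcal E(Y_1+\xi,\dots,Y_T+\xi)$ and $\mathcal E(Y_1,\dots,Y_T)$ are at distance $o(1)$.*

*Proof.* The centered data are Gaussian on the subspace $\sum Y_t=0$, with covariance bounded below there. The shift $(\xi,\dots,\xi,\xi-T\xi)$ lies in this subspace and changes their law by $O(T\|\xi\|)$. It therefore suffices to add $T\xi$ to $Y_T$ alone.

Condition on $Y_1,\dots,Y_{T-2}$. Then $x=Y_{T-1}$ is normal with covariance $\Gamma\Gamma^\top/2$, and $Y_T=s-x$ with $s$ fixed. Let $F(x,s)\in\mathbb R^{2K}$ list the $K$ leading eigenvalues of $A_{T-1}$ and of $A_T$. All other entries of $\mathcal E$ are fixed, so we must compare $F(x,s)$ with $F(x,s+T\xi)$.

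*Step 1: $F$ is nondegenerate.* Unconditionally, the scatter matrix of $Y_1,\dots,Y_{T-2}$ about their own average is independent of $(Y_{T-1},Y_T)$. The means in (4.1) lie on a line, so this matrix is the sum of a matrix $W$ as in Lemma 5.1 and an independent matrix of rank one. Thus $A_{T-1}$ and $A_T$ each have the form $W+D$, with $(D,Y_{T-1},Y_T)$ independent of $W$ and $\|D\|\le T^3$ whp.

Let $(l_i,v_i)$ and $(l_i',v_i')$ be the ordered eigenpairs of $A_{T-1}$ and $A_T$. By Lemma 5.1, the following hold whp:

- both matrices have norm at most $2T^3$ and eigenvalue gaps at least $T^{-20}$;
- $Y_{T-1}$, $Y_T$ and $Y_{T-1}-Y_T$ have norm at most $T$, and their inner products with all $v_i,v_i'$ are at least $T^{-21}$ in absolute value.

Call $x$ *good* when these statements hold. The rows of $\partial F/\partial x$ are

$$2(v_j^\top Y_{T-1})v_j^\top,\qquad 2\big(v_j'^\top(Y_{T-1}-Y_T)\big)v_j'^\top,\qquad j\le K.$$

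Since $A_T=A_{T-1}+Y_TY_T^\top$,

$$v_i^\top v_j'=\frac{(v_i^\top Y_T)(v_j'^\top Y_T)}{l_j'-l_i},\qquad j\le K<i\le2K .$$

By Cauchy's determinant formula, at a good point this $K\times K$ matrix has determinant at least $T^{-C}$ in absolute value. Hence so does the minor of $\partial F/\partial x$ in the directions $v_1,\dots,v_{2K}$. By the Cauchy–Binet formula, the same holds for its minor in some $2K$ standard coordinates. The gaps also bound the first two derivatives of $F$ in $(x,s)$ by $T^C$, within distance $T^{-C}$ of a good point.

*Step 2: change of variables.* Partition the $x$-space into cubes of side $T^{-C'}$, with $C'$ large. On a cube containing a good point, append to $F(x,s)$ the remaining $N-2K$ coordinates of $x$, and call the resulting map $H$. By Step 1, $H$ is a diffeomorphism on the concentric cube of triple side, and the first two derivatives of its inverse are bounded by $T^C$.

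Define $\tilde H$ in the same way from $F(x,s+T\xi)$. If $C_0$ is large, then $\Psi=H^{-1}\circ\tilde H$ is defined on the original cube and is within $T^{-C'-5}$ of the identity in the $C^1$ norm. So $\Psi$ is injective and has Jacobian $1+o(1)$. It alters the normal density by a factor $1+o(1)$, and it keeps all but a fraction $o(1)$ of the cube inside the cube.

Consequently $\Psi$ changes the law of $x$, restricted to the cube, by $o(1)$ times the mass of the cube. Since $F(x,s+T\xi)=F(\Psi(x),s)$, summing over these cubes completes the proof. ∎

Put $\rho=T^{-C_0-2}$. Add to all $Y_t$ the same independent vector $T^{-1/2}\Gamma(\xi_0,\xi_1^\top)^\top$, where

$$\xi_0\sim N\Big(\frac{\nu\rho^2}{1+\rho^2},\frac{\rho^2}{1+\rho^2}\Big),\qquad \xi_1\sim N(0,\rho^2I_n)$$

are independent. By Lemma 5.2, this changes the law of $\mathcal E$ by $o(1)$. Write the new vectors as $\Gamma(y_t,z_t^\top)^\top$. Separating $y$ into its average and its centered part shows that $y$ has density

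$$\frac{\phi_{\rho^2}(S)}{\phi_{1+\rho^2}(\nu)}\prod_t\phi_1(y_t-\mu_t),\qquad S=T^{-1/2}\sum_ty_t. \tag{5.1}$$

The $n$ rows of $(z_1,\dots,z_T)$ are independent of $y$ and of each other, with law $N(0,I-(1-\rho^2)\mathbf 1\mathbf 1^\top/T)$.

Let $r_t=|y_t|$ and $\varepsilon_t=\operatorname{sgn}y_t$. Then $\mathcal E$ is a function of $(r_t,\varepsilon_tz_t)_{t\le T}$. The next two lemmas approximate the law of this sequence. The first uses the Fourier method familiar from random number partitioning (cf. Borgs, Chayes and Pittel (2001)).

**Lemma 5.3.** *The law of $r$ is within $o(1)$ of $L_\mu Q_\mu$.*

*Proof.* Let $E^0$ refer to independent $y_t\sim N(\mu_t,1)$. By (5.1), the density of $r$ with respect to $Q_\mu$ is $E^0[\phi_{\rho^2}(S)\mid r]/\phi_{1+\rho^2}(\nu)$. Fourier inversion gives

$$E^0[\phi_{\rho^2}(S)\mid r]=\frac1{2\pi}\int e^{-\rho^2s^2/2}\prod_t\chi_t(s/\sqrt T)\,ds,\qquad \chi_t(s)=E^0[e^{isy_t}\mid r_t].$$

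We have $|\chi_t(s)|^2=1-\operatorname{sech}^2(\mu_tr_t)\sin^2(sr_t)$. The density of $r_t$ is bounded below on $[0,1]$, so $E^0|\chi_t(s)|\le\exp(-c\min(s^2,1))$.

The range $|s|>\sqrt T$ therefore contributes at most $C\rho^{-1}e^{-cT}$ in $L^1(Q_\mu)$. On $|s|\le\sqrt T$, the expected modulus of the integrand is at most $e^{-cs^2}$. For fixed $s$, a Taylor expansion and the law of large numbers give

$$\prod_t\chi_t(s/\sqrt T)-e^{isV-bs^2/2}\to0$$

in probability. By dominated convergence, $E^0[\phi_{\rho^2}(S)\mid r]-\phi_b(V)\to0$ in $L^1(Q_\mu)$. ∎

Put $m_t=T^{-1/2}\tanh(\mu_tr_t)$ and $q=\|m\|^2$. We define two laws for a pair $(r,Z)$, where $Z$ is an $n\times T$ matrix. Under both, $r\sim Q_\mu$ and the rows of $Z$ are conditionally independent. The rows are $N(0,I-mm^\top)$ under $\mathbb M_1$ and $N(0,I)$ under $\mathbb M_0$. The law of large numbers gives $q\le1-c$ whp.

The next proof is a conditional second moment calculation of the kind used for negatively spiked Wishart matrices by Perry et al. (2018). Here the reference law is itself spiked.

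**Lemma 5.4.** *The law of $(r_t,\varepsilon_tz_t)_{t\le T}$ is within $o(1)$ of $L_\mu\mathbb M_1$.*

*Proof.* Fix $r$ with $q\le1-c$ and $E^0[\phi_{\rho^2}(S)\mid r]\ge1/T$. By Lemma 5.3 and the density formula in its proof, these conditions hold whp.

Given $r$, the law of $u=\varepsilon/\sqrt T$ has density at most $T/\rho$ with respect to a product law with mean $m$. Let $w=u-m$. Hoeffding's inequality gives

$$P(|w^\top x|>s\mid r)\le T^Ce^{-Ts^2/8}\qquad\text{for }\|x\|\le2. \tag{5.2}$$

We may thus condition on $|w^\top m|\le\epsilon:=T^{-1/2}\log T$, at a cost of $o(1)$ and without losing (5.2).

Given $u$, the rows of $(\varepsilon_tz_t)$ have covariance $\Sigma_u=I-(1-\rho^2)uu^\top$. Let $\Sigma_*=I-mm^\top$ and $H_u=\Sigma_*^{-1/2}\Sigma_u\Sigma_*^{-1/2}-I$. This matrix has rank at most two, and $H_u\ge-(1-\rho^2)I$. Its largest eigenvalue is at most

$$\frac{\|m-(u^\top m)u\|^2+\rho^2}{1-q}\le\frac{q-q^2+2\epsilon+\rho^2}{1-q}=q+o(1).$$

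So $\|H_u\|\le1-\rho^2$. Let $u'=m+w'$ be an independent copy of $u$. Gaussian integration shows that the chi-square divergence of the mixture over $u$ from $N(0,\Sigma_*)^{\otimes n}$ satisfies

$$1+\chi^2=E\det(I-H_uH_{u'})^{-n/2},\qquad \det(I-H_uH_{u'})\ge\rho^4. \tag{5.3}$$

The determinant is a fixed polynomial in $\rho^2$, $(1-q)^{-1}$ and the inner products of $m,w,w'$. Suppose for a moment that $\rho=0$ and that these three vectors are orthogonal. Then $\Sigma_u-\Sigma_*=-(mw^\top+wm^\top+ww^\top)$, and $H_uH_{u'}$ is similar to the nilpotent matrix $q(1-q)^{-1}ww'^\top$. The determinant is then one. In general, therefore,

$$|\det(I-H_uH_{u'})-1|\le C(\epsilon+|w^\top w'|).$$

We split the expectation in (5.3) according to $|w^\top w'|$ and use (5.2). For a small constant $c_1$, the ranges $[0,\epsilon]$, $(\epsilon,c_1]$ and $(c_1,\infty)$ contribute at most

$$e^{Cn\epsilon},\qquad T^C\sum_{j\ge1}e^{Cnj\epsilon-j^2(\log T)^2/8},\qquad \rho^{-2n}T^Ce^{-Tc_1^2/8}.$$

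Since $n\epsilon\to0$, these tend to $1$, $0$ and $0$. Thus $\chi^2\to0$ uniformly in the chosen $r$, and Lemma 5.3 finishes the proof. ∎

It remains to replace $\mathbb M_1$ by $\mathbb M_0$. Under (B) these laws may be asymptotically singular, so we need a further invariance of eigenvalues.

Under either law, multiply each pair consisting of $r_t$ and the $t$th column of $Z$ by an independent fair sign. Call the result $(y_t,z_t)$ again, and put $Y_t=\Gamma(y_t,z_t^\top)^\top$. The matrices $A_t$ are unchanged. The $y_t$ are now independent and symmetric, and the description of $\mathbb M_1$ remains valid with $m_t=T^{-1/2}\tanh(\mu_ty_t)$.

Let $v_j(t)$ be the ordered unit eigenvectors of $A_t$, and set

$$t_0=\lfloor T^{4/5}\rfloor,\qquad U_{t,j}=|v_j(t-1)^\top Y_t|,\qquad \mathcal U=\big(Y_1,\dots,Y_{t_0},(U_{t,j})_{t>t_0,\,j\le N}\big).$$

The matrix $A_t$ is similar to $\operatorname{diag}(\lambda_j(A_{t-1}))+U_tU_t^\top$. Hence $\mathcal E$ is a function of $\mathcal U$.

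**Lemma 5.5.** *Assume (B). The laws of $\mathcal U$ under $\mathbb M_0$ and $\mathbb M_1$ are at distance $o(1)$. Moreover, if the $f_t$ are even $C^2$ functions with $|f_t''(x)|\le C(1+x^2)$, then under both laws*

$$T^{-1/2}\sum_{t>t_0}\big\{f_t(\lambda^{-1/2}U_{t,1})-f_t(y_t)\big\}=o_P(1). \tag{5.4}$$

*Proof. Step 1: a sequential description.* Let $q_t=\sum_{s<t}m_s^2$. Under $\mathbb M_1$, given $y$ and the earlier $z_s$, the vector $z_t$ is normal with covariance $(1-m_t^2/(1-q_t))I$ and mean $\tanh(\mu_ty_t)h_t$, where

$$h_t=-T^{-1/2}(1-q_t)^{-1}\sum_{s<t}m_sz_s .$$

Given $y$ with $q\le1-c$, replacing all these covariances by $I$ costs at most $Cn/T$ in Kullback–Leibler divergence. We may therefore work with the modified law, under which

$$z_t=\tanh(\mu_ty_t)h_t+z_t^0,\qquad z_t^0\sim N(0,I_n), \tag{5.5}$$

where $y_t$, $z_t^0$ and the past are independent. The law $\mathbb M_0$ has the same form with $h_t=0$.

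Put $\ell=N^{1/2}+\log T$ and $\beta_t=\ell/\sqrt t$. Whp we have $\|h_t\|\le C\ell\sqrt t/T$ for all $t$, and for all $t\ge t_0$,

$$\Big|\sum_{s\le t}(y_s^2-1-\mu_s^2)\Big|+\Big\|\sum_{s\le t}y_sz_s\Big\|+\Big\|\sum_{s\le t}z_sz_s^\top-tI\Big\|\le C\ell\sqrt t. \tag{5.6}$$

Indeed, under $\mathbb M_1$ and given $y$, the matrix $(z_1,\dots,z_t)$ is distributed as $G(I-m_{\le t}m_{\le t}^\top)^{1/2}$, with $G$ standard Gaussian. The claims follow from Bernstein's inequality, the usual bounds on Gaussian norms and singular values, and a union bound. They pass to the modified law by total variation, and the same argument applies to $\mathbb M_0$.

*Step 2: the eigenbasis.* Suppose that (5.6) holds at time $t$. Let $\iota_j$ be the standard basis vectors. The $(1,1)$ entry of $A_t$ exceeds the norm of the lower $n\times n$ block by at least $c\lambda t$. The off-diagonal block has norm at most $C\lambda^{1/2}\ell\sqrt t$. Hence the angle $\vartheta$ between $v_1(t)$ and $\iota_1$ satisfies $|\vartheta|\le C\lambda^{-1/2}\beta_t$, and

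$$\lambda_1(A_t)-\lambda_2(A_t)\ge c\lambda t,\qquad \lambda_1(A_t)=\lambda\sum_{s\le t}y_s^2+O(\ell^2). \tag{5.7}$$

The plane rotation taking $v_1(t)$ to $\iota_1$ changes the lower block by $O(\ell^2)$. That block then equals $t\operatorname{diag}(\sigma_1^2,\dots,\sigma_J^2,1,\dots,1)+O(\ell\sqrt t)$. Its $J$ leading eigenvectors are thus within $C\beta_t$ of $\iota_2,\dots,\iota_{J+1}$. We align them successively by $J$ further plane rotations, each fixing the vectors already aligned.

The product $R$ of all these rotations satisfies $Rv_j(t)=\iota_j$ for $j\le J+1$. Only the first rotation involves $\iota_1$, so $B=\Gamma^{-1}R\Gamma$ satisfies $\|B-I\|\le C\beta_t$.

Let $\mathcal S$ be the group of diagonal sign matrices that are constant on the coordinates $J+2,\dots,N$. Averaging $SBS$ over $S\in\mathcal S$ retains the corresponding diagonal blocks of $B$, which equal those of $R$. The generator of each plane rotation has zero diagonal blocks. Therefore

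$$\big\|\operatorname{ave}_{S\in\mathcal S}SBS-I\big\|\le C\beta_t^2. \tag{5.8}$$

*Step 3: one observation.* Condition on the past at time $t$, and write $h=h_{t+1}$, so that $\|h\|\le C\beta_t$. The vector $U_{t+1}$ is an $\mathcal S$-invariant function of

$$\Gamma^{-1}RY_{t+1}=B(y_{t+1},z_{t+1}^\top)^\top .$$

Let $f_{B,h}$ be the density of this vector with respect to the law $\pi_{t+1}$ of $(y_{t+1},z_{t+1}^0)$. If the vector had law $\pi_{t+1}$, then $U_{t+1}$ would have a law $\bar\pi_{t+1}$ that does not depend on the past, by rotation invariance in the last block.

The density $f_{B,h}$ depends only on the projection onto an $\mathcal S$-invariant subspace of dimension at most $2J+3$. For $(B,h)$ near $(I,0)$, its first two parameter derivatives at a point $x$ of this subspace are bounded by $C\exp(\|x\|^2/8)$. They are therefore uniformly bounded in $L^2(\pi_{t+1})$.

Multiplying the vector by $S=\operatorname{diag}(s_1,S_2)\in\mathcal S$ replaces $(B,h)$ by $(SBS,s_1S_2h)$. The second parameter averages to zero over $\mathcal S$. Taylor's formula and (5.8) now give

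$$\big\|\operatorname{ave}_{S}f_{SBS,\,s_1S_2h}-1\big\|_{L^2(\pi_{t+1})}\le C\beta_t^2 .$$

So the conditional law of $U_{t+1}$ has Kullback–Leibler divergence at most $C\beta_t^4$ from $\bar\pi_{t+1}$.

*Step 4: summation.* Whenever (5.6) or the bound on $h_{t+1}$ fails, replace $U_{t+1}$ by an independent draw from $\bar\pi_{t+1}$. Whp no replacement occurs. By convexity and the chain rule, the divergence of the resulting law of $\mathcal U$ from

$$\operatorname{law}(Y_1,\dots,Y_{t_0})\otimes\bigotimes_{t>t_0}\bar\pi_t$$

is at most $C\ell^4/t_0\to0$. This holds for both laws.

For the first $t_0$ observations, set $h_t=0$ whenever its bound fails. By (5.5), their divergence from the corresponding law under $\mathbb M_0$ is then at most $C\ell^2t_0^2/T^2\to0$. Pinsker's inequality proves the first assertion.

Finally, Step 2 and (5.5) give $\lambda^{-1/2}U_{t,1}=|y_t+\xi_t|$ with the following property. On the event that the bounds of Step 1 hold for the past, and given the past and $y_t$, the variable $\xi_t$ is normal with mean $O(\beta_t^2(1+|y_t|))$ and variance $O(\beta_t^2)$. Each summand in (5.4) then has conditional mean and variance $O(\beta_t^2)$. Since $\sum_t\beta_t^2\le C\ell^2\log T=o(T^{1/2})$, (5.4) follows. ∎

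*Proof of Theorem 4.1.* By Lemmas 5.2 and 5.4, $P_\mu$ is within $o(1)$ of the image of $L_\mu\mathbb M_1$ under $\mathcal E$. The image of $L_\mu\mathbb M_0$ is $\mathcal K(L_\mu Q_\mu)$.

Under (A), the divergence of $\mathbb M_1$ from $\mathbb M_0$ given $r$ is

$$\tfrac n2\{-q-\log(1-q)\}=O_P\big(n\max_t\mu_t^4\big)=o_P(1).$$

As $L_\mu$ is bounded, the result follows.

Under (B), apply (5.4) with $f_t(x)=x\tanh(\mu_tx)$. It shows that one and the same bounded function of $\mathcal U$ approximates $L_\mu$ in $L^1$ under both laws. The first assertion of Lemma 5.5 completes the proof. ∎

### 5.2. Proofs of Theorems 2.1 and 2.2

We first identify the law of $\mathcal E$ for the stable panels.

**Lemma 5.6.** *Let $\mu_t=s_ta_t$, where the $a_t\ge0$ are nonrandom and bounded and the $s_t$ are independent fair signs. Assume that $N$ and $\Gamma$ are as in Theorem 4.1 and that (B) holds. Then $\|E_sP_\mu-\mathcal KQ_a\|\to0$, uniformly in $a$.*

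*Proof.* We have $Q_\mu=Q_a$ for all $s$, and

$$(\nu,V-\nu)=T^{-1/2}\sum_ts_t\big(a_t,\ r_t\tanh(a_tr_t)-a_t\big).$$

By (4.2) and the law of large numbers, the covariance matrix of this vector given $r$ is $\operatorname{diag}(T^{-1}\sum a_t^2,\,1-b)+o_P(1)$. Pass to a subsequence along which the diagonal entries converge. The conditional central limit theorem and the identity $\phi_b*\phi_{1-b}=\phi_1$ give, for every $M>0$,

$$E_s\big[L_\mu I\{|\nu|\le M\}\big]-P(|\nu|\le M)\to0\quad\text{in }L^1(Q_a).$$

Apply Theorem 4.1 on $\{|\nu|\le M\}$, and let $M\to\infty$. ∎

*Proof of Theorem 2.1.* The break model has the form (4.1) under (B), with $\mu_t=-\Delta/2$ for $t\le k$ and $\mu_t=\Delta/2$ afterwards. Neither $Q=Q_\mu$ nor $b$ depends on $k$. A change of measure shows that $b$ is the constant in the theorem. By Lemma 5.6, $\|P_0-\mathcal KQ\|\to0$.

Let $V_0$ be the value of $V-\nu$ at $k=\lfloor T/2\rfloor$. Under $Q$ it converges in law to $N(0,1-b)$. Moving $k$ by $O(T^{1/2})$ alters $O(T^{1/2})$ independent centered terms of $V-\nu$, and so changes it by $o_P(1)$.

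In (i) we thus have $\nu=-\zeta+o(1)$ and $V=V_0-\zeta+o_P(1)$, uniformly for $|\zeta|\le M$. Consequently, in $L^1(Q)$,

$$E_\zeta\big[L_\mu I\{|\zeta|\le M\}\big]=\int_{-M}^M\frac{\phi_b(V_0-x)}{\phi_1(x)}\,\phi_1(x)\,dx+o(1). \tag{5.9}$$

Since $V_0$ is tight, the integral tends to one in $L^1(Q)$ as $M\to\infty$, uniformly in $T$. Theorem 4.1 gives $\|E_\zeta P_k-\mathcal KQ\|\to0$. For the second statement in (i), choose the date of smallest power in $|k-T/2|\le T^{2/3}$. This range has prior probability $1-o(1)$.

In (ii) we have $\nu\to0$. Up to $o(1)$, an eigenvalue test is a randomized test of $Q$ against $L_\mu Q$. By the Neyman–Pearson lemma, the best such test rejects for small $|V|$. The limit law of $V$ is $N(0,1-b)$ under $Q$. Under $L_\mu Q$ its limiting density is proportional to $\phi_b\phi_{1-b}$, so the limit law is $N(0,b(1-b))$. This gives the stated bound. ∎

*Proof of Theorem 2.2.* Condition on $\eta$ and subtract the constant $(1-\theta)\Delta\mathfrak e$. We obtain (4.1) with $\lambda=1$ and

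$$\mu_t=\begin{cases}\Delta\{\theta\eta_t-(1-\theta)\},&t\le k,\\ \Delta\{\theta-(1-\theta)\eta_t\},&t>k.\end{cases}$$

In both regimes $|\mu_t|=a(\eta_t)$. So (B) holds, and $Q_\mu=:Q_\eta$ does not depend on $k$. Lemma 5.6 gives $\|P_0-E_\eta\mathcal KQ_\eta\|\to0$.

Let $\nu_0$ be the value of $\nu$ at $k=\lfloor\theta T\rfloor$. The chain has long run variance $p/(2-p)$, so

$$E\nu_0^2\to\Delta^2\{\theta^3+(1-\theta)^3\}\frac p{2-p}\le\Delta^2p .$$

For (i), replace $\zeta$ by $\zeta+\nu_0$ in the definition of $k$. Given $\eta$, this changes the mixture by at most $|\nu_0|$. The two expressions for $\mu_t$ differ by $\Delta(\eta_t-1)$, so the ergodic theorem now gives $\nu=-\zeta+o_P(1)$. The calculation (5.9), made conditionally on $\eta$, shows that the new mixture is within $o(1)$ of $E_\eta\mathcal KQ_\eta$. Since $\limsup E|\nu_0|\le\Delta p^{1/2}$, (i) follows.

For (ii), both $\nu$ and $V$ are tight when $\eta$ is drawn first and then $r\sim Q_\eta$. Hence $\log L_\mu$ is tight, and $L_\mu$ is bounded on $\{|\nu|\le M\}$. By Theorem 4.1, $P_k$ is within $P(|\nu|>M)+o(1)$ of

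$$E_\eta\big[I\{|\nu|\le M\}\,\mathcal K(L_\mu Q_\eta)\big].$$

Letting $M\to\infty$ gives contiguity in both directions. ∎

### 5.3. Proofs of Theorems 3.1 and 3.2 and Proposition 3.1

For the two theorems, take $\theta=k/T$, $\mu_t=-(1-\theta)\Delta$ for $t\le k$, and $\mu_t=\theta\Delta$ afterwards. Then $\nu=0$. In both cases $\Delta\to0$, so $b\to1$, and (4.2) gives $L_\mu\to1$ in $L^1(Q_\mu)$.

*Proof of Theorem 3.1.* Put $\tau^2=1+\theta(1-\theta)\Delta^2$, and consider the stable panel with $\lambda\tau^2$ in place of $\lambda$. By Theorem 4.1, the null and alternative laws of $\mathcal E$ are within $o(1)$ of the images under the same kernel $\mathcal K$ of the laws of $(\tau|g_t|)$ and $(|\mu_t+g_t|)$.

Let $w_t=r_t/\tau$, $x_t=\mu_t^2/\tau^2$ and $d_t=(\mu_t^2+1-\tau^2)/\tau^2$. Direct calculation gives

$$\sum_td_t=0,\qquad \sum_td_t^2=T\theta(1-\theta)(1-2\theta)^2\Delta^4/\tau^4 .$$

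Since $I_T$ is bounded, $d_t$ and $\Delta^4$ are $O(T^{-1/2})$.

Expand the likelihood ratio of $w_t$ in the monic Hermite polynomials $H_j$. Its coefficients have the generating function

$$e^{(d_t-x_t)s^2/2}\cosh(s\sqrt{x_t}).$$

The ratio is a smooth $L^2$-valued function of $(d_t,x_t)$ near zero, and $x_t^2=\Delta^4/16+O(|1-2\theta|\Delta^4+\Delta^6)$. It therefore equals

$$1+\frac{d_t}2H_2(w_t)-\frac{\Delta^4}{192}H_4(w_t)+O_{L^2}\big(d_t^2+|1-2\theta|\Delta^4+\Delta^6\big).$$

The squared norms of the remainders sum to $o(1)$. Under the null, the log likelihood ratio is thus $\Xi-I/2+o_P(1)$, where

$$\Xi=\sum_t\Big\{\frac{d_t}2H_2(w_t)-\frac{\Delta^4}{192}H_4(w_t)\Big\}\xrightarrow{\ \mathcal D\ }N(0,I).$$

Here we used $EH_2^2=2$ and $EH_4^2=24$. The Neyman–Pearson lemma gives the upper bound.

For attainment we may assume $I>0$. Define $\hat\Xi$ like $\Xi$, but sum over $t>t_0$ and replace $w_t^2$ by

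$$\big(\lambda_1(A_t)-\lambda_1(A_{t-1})\big)/\hat\lambda_1(1).$$

Consider the uncentered model $\mathbb M_0$ with $\mu=0$ and any admissible leading eigenvalue $\lambda'$, and write $w_t=|y_t|$. The eigenvalue equation for a rank one update gives

$$\lambda_1(A_t)-\lambda_1(A_{t-1})=U_{t,1}^2\Big(1-\sum_{j\ge2}\frac{U_{t,j}^2}{\lambda_1(A_t)-\lambda_j(A_{t-1})}\Big)^{-1}.$$

Whp $\max_t\|Y_t\|^2\le C\lambda'\ell^2$. By (5.7), the right side is then $U_{t,1}^2(1+O(\ell^2/t))$ for all $t>t_0$. Together with (5.4), this shows that $\hat\Xi$ would equal $\Xi+o_P(1)$ if $\hat\lambda_1(1)$ were replaced by $\lambda'$.

Now $\hat\Xi$ is a quadratic polynomial in $\lambda'/\hat\lambda_1(1)$, and this ratio is $1+O_P(T^{-1/2})$ by (5.7). The first derivative at one is $o_P(T^{1/2})$, because $\sum d_t=0$ and $E(2w_t^4-6w_t^2)=0$. The second derivative is $O_P(T^{1/2})$. Hence $\hat\Xi=\Xi+o_P(1)$.

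Taking $\lambda'=\lambda\tau^2$, Le Cam's third lemma shows that $\hat\Xi$ converges in law to $N(I,I)$ under the uncentered alternative. Theorem 4.1 transfers the null and alternative limits to the centered data. The test that rejects when $\hat\Xi>I_T^{1/2}\Phi^{-1}(1-\alpha)$ has the required level and power. ∎

*Proof of Theorem 3.2.* Put $\Delta^2=\delta^\top\Sigma^{-1}\delta$, which we may assume positive. Choose $\Gamma$ with $\Gamma\Gamma^\top=\Sigma$ and first column $\delta/\Delta$. Condition (A) holds, so the distance in question is at most $\|Q_\mu-Q_0\|+o(1)$. The chi-square divergence of $Q_\mu$ from $Q_0$ is

$$\prod_t\cosh(\mu_t^2)-1\le e^{T\Delta^4/2}-1\to0 .\qquad ∎$$

*Proof of Proposition 3.1.* In the coordinates of (4.1), write $A_t=tC_*+E_t$, where

$$C_*=\operatorname{diag}\big(\lambda(1+\Delta^2/4),\sigma_1^2,\dots,\sigma_J^2,1,\dots,1\big).$$

Then $\max_t\|E_t\|/\sqrt t=O_P(\log T)$. The largest eigenvalue of $C_*$ is simple, so $|\lambda_1(A_t)-(A_t)_{11}|\le C\|E_t\|^2/t$. Uniformly in $t$, it follows that

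$$\lambda_1(A_t)=\lambda\sum_{s\le t}\big(\mp\Delta/2+g_s-\bar g\big)^2+O_P(\log^2T),$$

with the minus sign for $s\le k$.

The normalized partial sums of $g_s^2-1$ and of $g_s-\bar g$ converge jointly to $\sqrt2W$ and $\tilde W^0$. Here $W$ is a Wiener process and $\tilde W^0$ is an independent Brownian bridge. After we subtract $u$ times the value at one, the squares contribute $\sqrt2W^0(u)$. The cross terms contribute $\Delta$ times

$$-\tilde W^0(u)+2u\tilde W^0(\tfrac12)\quad(u\le\tfrac12),\qquad \tilde W^0(u)-2(1-u)\tilde W^0(\tfrac12)\quad(u>\tfrac12).$$

These are independent bridges on the two halves of $[0,1]$, so together they have the law of $W^{00}$.

For a fixed break in fixed dimension, the least squares date has error $O_P(1)$ (cf. Bai (2010)). The two segment means and the leading eigenvector therefore have errors $O_P(T^{-1/2})$. The squared scores used in $\hat v$ then differ from the independent variables $\lambda g_t^2$ by $O_P(T^{-1/2})$ in root mean square. By the Cauchy–Schwarz inequality, $\hat v^2=2\lambda^2+O_P(hT^{-1/2})$, which completes the proof. ∎
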